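# Optimal error exponents for robust tests in Hellinger distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birgé (2013) built, for any two probabilities $P$ and $Q$, a test statistic whose exponential moments of orders $1$ and $-1$ are bounded under every distribution $R$ in terms of Hellinger distances. We extend his theorem to moments of unequal orders, with sharp constants. This gives, in closed form, all the pairs of error exponents that can be guaranteed between two Hellinger balls. With unbalanced errors the exponent can be almost twice Birgé's. We then determine what a single test can achieve at all radii at once. Among the tests that tolerate the largest possible deviations from $P$ and $Q$, one is optimal at every radius. The price of not knowing the radius is exactly a factor $3/2-\log 2$ in the exponent. All upper bounds are non-asymptotic and hold on arbitrary spaces, for observations that need not be identically distributed.

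## 1. Introduction

Tests between Hellinger balls became a tool for estimation with the work of Le Cam [11]. Birgé gave an explicit construction in [4] and returned to it in [5]. The main result of the latter paper, its Theorem 2, controls the errors under an arbitrary distribution of the data. For $n$ i.i.d. observations and two balls of radius $\xi h(P,Q)$ centred at $P$ and $Q$, with $\xi<1/2$, it yields the error bounds

$$\exp\bigl[-(1-2\xi)^2H^2-z\bigr]\quad\text{and}\quad\exp\bigl[-(1-2\xi)^2H^2+z\bigr].\tag{1.1}$$

Here $h$ is the Hellinger distance, $H^2=nh^2(P,Q)$, and $z$ is chosen by the statistician.

Two questions remain. The first is whether (1.1) is the right trade-off between the two errors. The case $z\neq0$ matters, since it is the one used in model selection. The second concerns $\xi$, which enters the construction of the test although the distance from the truth to the centres is unknown. It is chosen by simulation in [6]. One may ask whether a single test satisfies (1.1), with $z=0$, for all $\xi$ and, if not, what the best substitute is.

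We answer both questions by strengthening Birgé's theorem. Theorem 1 provides a statistic whose exponential moments, at two orders which may differ, are bounded by those of a Bernoulli variable. Equal orders give back the result of [5]. Theorem 2 derives the exact region of attainable pairs of exponents. Its boundary consists of two arcs joined by a segment, and only the segment can be reached with equal orders.

Theorem 3 characterizes the error bounds, as functions of the distance from the truth to the centres, that a single test can satisfy. Theorem 4 shows that there is a best such bound among those with maximal tolerance. For instance, one test depending only on $P$ and $Q$ has error at most

$$e\,(1\vee H^2)\exp\Bigl[-H^2\Bigl(\frac{\eta^2}{2}+\eta-\log(1+\eta)\Bigr)\Bigr],\qquad\eta=1-2\xi,\tag{1.2}$$

on the two balls of radius $\xi h(P,Q)$, simultaneously for all $\xi\in[0,1/2)$. No procedure that is consistent for all $\xi<1/2$ can guarantee a larger exponent for even one $\xi$.

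As in [5], our bounds involve $P$ and $Q$ only through distances. Optimality refers to bounds of this type, that is, to the worst pair of centres, and is meant on the exponential scale.

## 2. A summary of earlier results

### 2.1. Birgé's inequalities

For two probabilities on the same space, we write

$$\rho(P,Q)=\int\sqrt{dP\,dQ},\qquad h^2(P,Q)=1-\rho(P,Q),\qquad\theta(P,Q)=\arccos\rho(P,Q).$$

Let $\omega=\theta(P,Q)>0$, $0<\xi<1/2$ and $A_\xi=2\sin((1-2\xi)\omega)/\sin(\xi\omega)$. Theorem 2 of [5] gives a positive function $\phi$ such that, for every probability $R$,

$$\mathbb E_R[\phi]\le1-(1-2\xi)^2h^2(P,Q)-A_\xi\bigl[\xi^2h^2(P,Q)-h^2(R,P)\bigr],\tag{2.1}$$

and such that $\mathbb E_R[1/\phi]$ obeys the same bound with $h^2(R,Q)$ in place of $h^2(R,P)$.

### 2.2. Related work

Robust tests without a tuning parameter were given by Baraud [1], Baraud and Birgé [2] and Suresh [16]. Modak, Balakrishnan and Suresh [13] showed that the statistic $(\sqrt q-\sqrt p)/(\sqrt q+\sqrt p)$, which is used in [2], separates any two disjoint Hellinger balls of equal radius. They also study how much closer the truth must be to one centre than to the other, a question that we do not consider. These papers do not identify optimal error exponents. In Section 5.3 we find the exact constant achieved by the test of [13] and show that it is not optimal.

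It is classical that optimal exponents are given by minimization problems for Kullback–Leibler or Rényi divergences. See Hoeffding [10], Blahut [7] and Birgé [3], and Vera-Sigüenza and Esposito [17] for recent finite-sample results on composite hypotheses. Exponents that depend on the true distribution were studied by Levitan and Merhav [12]. Sason [15] solved a related extremal problem for two simple hypotheses under a total variation constraint, also with binary extremal distributions. What we add is the explicit solution for Hellinger balls, the inequalities behind it, and the existence of a uniformly best bound. To our knowledge these are new.

## 3. The main result

### 3.1. Preliminaries

For $x\in[0,\pi/2]$, let $\mathcal B_x$ be the Bernoulli distribution with parameter $\sin^2x$, so that $\theta(\mathcal B_x,\mathcal B_y)=|x-y|$.

The next lemma is well known. Versions of it underlie [1] and Lemma 2 of [5].

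**Lemma 1.** *Let $F\ge0$ be bounded, measurable and positive $P$-a.s., with $I=\mathbb E_P[1/F]<\infty$. For every probability $R$,*

$$\mathbb E_R[F]\ge\rho^2(R,P)/I\ge2\rho(R,P)-I.$$

*Proof.* Apply the Cauchy–Schwarz inequality to $\int_{\{F>0\}}\sqrt{F\,dR}\,\sqrt{dP/F}$, then use $(\rho-I)^2\ge0$. □

### 3.2. Inequalities of unequal orders

**Theorem 1.** *Let $P$ and $Q$ be probabilities, $\omega=\theta(P,Q)$ and $0<t\le s$.*

*(i) For $0<a<\omega$, there is a bounded measurable function $Y$ such that, for every probability $R$,*

$$\mathbb E_R\bigl[e^{-sY}\bigr]\le1-(1-e^{-s})\Bigl[\sin^2(\omega-a)-\frac{\sin(2\omega-2a)}{\sin2a}\bigl(\sin^2\theta(R,P)-\sin^2a\bigr)\Bigr],\tag{3.1}$$

$$\mathbb E_R\bigl[e^{tY}\bigr]\le1+(e^t-1)\sin^2\theta(R,Q).\tag{3.2}$$

*(ii) For $0<a<1$, there is a bounded measurable function $Z$ such that, for every probability $R$,*

$$\log\mathbb E_R\bigl[e^{-sZ}\bigr]\le-2(1-e^{-s})(1-a)\bigl[h^2(P,Q)-a^{-1}h^2(R,P)\bigr],\tag{3.3}$$

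$$\log\mathbb E_R\bigl[e^{tZ}\bigr]\le2(e^t-1)h^2(R,Q).\tag{3.4}$$

If $P=\mathcal B_\omega$, $Q=\mathcal B_0$ and $Y(x)=x$, then (3.2) is always an equality and (3.1) is an equality at $R=\mathcal B_{\omega-a}$. Part (i) thus compares every pair of centres with this particular one. In part (ii) the coefficients do not depend on $\omega$, so the inequalities can be added over different pairs $(P,Q)$. To put the larger order on the side of $Q$, one exchanges $P$ and $Q$.

We first check that Theorem 1 contains Birgé's bounds.

**Corollary 1.** *For $\omega>0$ and $0<\xi<1/2$, there is a positive function $\phi$ such that, for every $R$,*

$$\mathbb E_R[\phi]\le\cos((1-2\xi)\omega)+A_\xi\,\frac{\cos^2(\xi\omega)-\rho^2(R,P)}{2\cos(\xi\omega)},$$

*and such that $\mathbb E_R[1/\phi]$ obeys the same bound with $\rho(R,Q)$. These bounds imply (2.1) and its counterpart.*

*Proof.* Take $a=\xi\omega$, $e^s=e^t=\tan(\omega-a)/\tan a$ and $\phi=e^{-sY}\cos a/\cos(\omega-a)$. Substituting

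$$1-e^{-s}=\frac{\sin(\omega-2a)}{\cos a\,\sin(\omega-a)},\qquad e^t-1=\frac{\sin(\omega-2a)}{\sin a\,\cos(\omega-a)}$$

in (3.1) and (3.2) gives the two bounds. To get (2.1), use $\cos^2a-\rho^2\le2\cos a\,(\cos a-\rho)$ and $1-\cos(x\omega)\ge x^2(1-\cos\omega)$ for $x\in[0,1]$. □

Unequal orders give a sharp triangle inequality for Rényi affinities.

**Corollary 2.** *Let $a,b>0$, $a+b<\omega$, $\theta(R_0,P)\le a$ and $\theta(R_1,Q)\le b$. For $0<\gamma\le1/2$,*

$$\int dR_0^\gamma\,dR_1^{1-\gamma}\le\sin^{2\gamma}(\omega-a)\sin^{2-2\gamma}b+\cos^{2\gamma}(\omega-a)\cos^{2-2\gamma}b.$$

*Equality holds for $(P,R_0,R_1,Q)=(\mathcal B_\omega,\mathcal B_{\omega-a},\mathcal B_b,\mathcal B_0)$.*

*Proof.* Let $e^\lambda=\tan^2(\omega-a)/\tan^2b$, $t=\gamma\lambda$ and $s=(1-\gamma)\lambda$. By Hölder's inequality, the integral is at most $(\mathbb E_{R_0}e^{-sY})^\gamma(\mathbb E_{R_1}e^{tY})^{1-\gamma}$. By Theorem 1, each factor is at most its value in the Bernoulli example with $Y(x)=x$. In that example Hölder's inequality is an equality, by the choice of $\lambda$. □

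### 3.3. Proof of Theorem 1

Let $A>0$, to be chosen later, and set $B=e^t-1$, $C=1-e^{-s}$ and $y_0=-s^{-1}\log(1+A)$. On $[y_0,1]$ define

$$j(y)=\frac{1-e^{-sy}}s,\qquad k(y)=\frac{e^{ty}-1}t,\qquad F=1+\frac sA\,j,\qquad G=1-\frac tB\,k.$$

The function $F$ increases from $F(y_0)=0$, the function $G$ decreases to $G(1)=0$, and

$$e^{-sy}=1+A-AF(y),\qquad e^{ty}=1+B-BG(y).\tag{3.5}$$

Moreover $j(y)/y=\int_0^1e^{-syx}dx$ is positive and decreasing, while $k(y)/y=\int_0^1e^{tyx}dx$ is positive and increasing. Hence

$$L=\frac{j\,G}{k\,F},\qquad L(0)=1,$$

is a continuous decreasing bijection from $[y_0,1]$ onto $[0,+\infty]$. We also set $M=F/j-G/k$.

**Lemma 2.** *The function $M$ extends continuously to $[y_0,1]$, where*

$$\frac sA\le M\le\frac{s(A+C)}{AC}.\tag{3.6}$$

*If $u,v\ge0$ and $y=L^{-1}(v/u)$, with $0/0=1$, then*

$$u^2\Bigl(1-\frac1{F(y)}\Bigr)=\frac sA\,\frac{u(u-v)}{M(y)}\ \text{ if }u>0,\qquad v^2\Bigl(\frac1{G(y)}-1\Bigr)=\frac tB\,\frac{v(u-v)}{M(y)}\ \text{ if }v>0.\tag{3.7}$$

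*Proof.* We have

$$M(y)=\frac sA+\frac tB+\frac s{1-e^{-sy}}-\frac t{e^{ty}-1}=\frac sA+\frac tB+\frac{s+t}2+\frac s2\coth\frac{sy}2-\frac t2\coth\frac{ty}2.$$

This expression extends continuously to $\mathbb R$. For $y\ne0$ its derivative is

$$\frac{(t/2)^2}{\sinh^2(ty/2)}-\frac{(s/2)^2}{\sinh^2(sy/2)},$$

which is nonnegative because $t\le s$ and $x/\sinh x$ decreases on $(0,\infty)$. The limit of $M$ at $-\infty$ is $s/A+t/B+t$, and $M(1)=s/A+s/C$. This proves (3.6).

Suppose that $u,v>0$ and $u\ne v$. The definition of $y$ says that $uj/F$ and $vk/G$ have a common value $d$. Then $u-v=dM$, and the left-hand sides in (3.7) are $(s/A)ud$ and $(t/B)vd$, as required.

If $u=v$, then $y=0$ and all terms vanish. If $v=0<u$, then $y=1$ and $M(y)=F(y)/j(y)$, which gives the first identity. If $u=0<v$, then $y=y_0$ and $M(y)=-G(y)/k(y)$, which gives the second. □

Let $p$ and $q$ be densities of $P$ and $Q$ with respect to a measure $\mu$. For $\kappa>0$, set

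$$u=\sqrt p,\qquad v=\kappa\sqrt q,\qquad Y_\kappa=L^{-1}(v/u),\qquad\Delta(\kappa)=\int\frac{v(u-v)}{M(Y_\kappa)}\,d\mu.$$

Then $F(Y_\kappa)>0$ $P$-a.s. and $G(Y_\kappa)>0$ $Q$-a.s. We integrate (3.7), write $u(u-v)=v(u-v)+(u-v)^2$ and use (3.6). With $\|\cdot\|$ the norm of $\mathbb L_2(\mu)$, this gives

$$I_0:=\mathbb E_P\Bigl[\frac1{F(Y_\kappa)}\Bigr]\le1-\frac{s\Delta(\kappa)}A-\frac C{A+C}\|u-v\|^2,\qquad I_1:=\mathbb E_Q\Bigl[\frac1{G(Y_\kappa)}\Bigr]=1+\frac{t\Delta(\kappa)}{B\kappa^2}.\tag{3.8}$$

By (3.5) and Lemma 1, for every $R$,

$$\mathbb E_R\bigl[e^{-sY_\kappa}\bigr]\le1+A-A\rho^2(R,P)/I_0\le1+2Ah^2(R,P)+A(I_0-1),\tag{3.9}$$

$$\mathbb E_R\bigl[e^{tY_\kappa}\bigr]\le1+B-B\rho^2(R,Q)/I_1\le1+2Bh^2(R,Q)+B(I_1-1).\tag{3.10}$$

*Proof of (i).* Assume first that $\omega<\pi/2$. The function

$$\frac{\Delta(\kappa)}\kappa=\int\frac{\sqrt{pq}-\kappa q}{M(Y_\kappa)}\,d\mu$$

is continuous by dominated convergence. Since $\rho(P,Q)>0$, (3.6) shows that it is positive for small $\kappa$ and negative for large $\kappa$. Choose a zero $\kappa$ and let $Y=Y_\kappa$. Then $I_1=1$, and (3.10) gives (3.2).

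We make this construction with $A=C\sin(\omega-a)\cos\omega/\sin a$, for which $A+C=C\sin\omega\cos(\omega-a)/\sin a$. As $\|u-v\|^2=1-2\kappa\cos\omega+\kappa^2\ge\sin^2\omega$, (3.8) yields

$$I_0\le1-\frac{\sin\omega\sin a}{\cos(\omega-a)}=\frac{\cos\omega\cos a}{\cos(\omega-a)}.$$

Hence (3.9) gives

$$\mathbb E_R\bigl[e^{-sY}\bigr]\le1+A-C\,\frac{\sin(2\omega-2a)}{\sin2a}\cos^2\theta(R,P).$$

The right-hand side is affine in $\sin^2\theta(R,P)$, has the same slope as that of (3.1), and equals $1-C\sin^2(\omega-a)$ when $\theta(R,P)=a$. This proves (3.1).

If $\omega=\pi/2$, let $Y$ be the indicator of $\{q=0\}$. The Cauchy–Schwarz inequality gives $\rho^2(R,P)\le R(q=0)\le1-\rho^2(R,Q)$, which is (3.1) and (3.2) in this case.

*Proof of (ii).* Take $\kappa=1$ and $A=C(1-a)/a$, so that $\|u-v\|^2=2h^2(P,Q)$ and $AC/(A+C)=C(1-a)$. From (3.8)–(3.10) and $\log(1+x)\le x$,

$$\log\mathbb E_R\bigl[e^{-sY_1}\bigr]\le2Ah^2(R,P)-2C(1-a)h^2(P,Q)-s\Delta(1),$$

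$$\log\mathbb E_R\bigl[e^{tY_1}\bigr]\le2Bh^2(R,Q)+t\Delta(1).$$

Thus $Z=Y_1-\Delta(1)$ satisfies (3.3) and (3.4). □

## 4. Tests for independent observations

### 4.1. Two frameworks

We observe independent variables $X_1,\dots,X_n$ with an arbitrary joint distribution $\mathbf R=\bigotimes R_i$. A *problem* is specified by $n$, the sample space and two distinct centres $\mathbf P=\bigotimes P_i$ and $\mathbf Q=\bigotimes Q_i$. As in [5], we put $H^2(\mathbf P,\mathbf Q)=\sum h^2(P_i,Q_i)$.

We treat two families of problems in parallel. Each comes with a size $N$, a length $\ell$, a radius $r$, and three functions $K$, $D$ and $m$.

**Framework I (i.i.d. centres).** A number $\omega\in(0,\pi/2)$ is fixed, and $\mathbf P=P^{\otimes n}$, $\mathbf Q=Q^{\otimes n}$ with $\theta(P,Q)=\omega$. We set $N=n$ and $\ell=\omega$, and define $r(\mathbf R,\mathbf P)\in[0,\pi/2]$ by

$$\sin^2r(\mathbf R,\mathbf P)=\frac1n\sum_{i=1}^n\sin^2\theta(R_i,P).$$

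By Jensen's inequality, the ball $\{r(\cdot,\mathbf P)\le a\}$ contains the ball $\{H^2(\cdot,\mathbf P)\le n(1-\cos a)\}$. For $x,y\in(0,\pi/2)$, let

$$K(x,y)=\mathrm{KL}(\mathcal B_x\|\mathcal B_y),\qquad D(x)=-2\log\cos x,\qquad m(x,y)=\arctan\sqrt{\tan x\tan y},$$

where KL is the Kullback–Leibler divergence.

**Framework II (general centres).** The centres are arbitrary. We set $N=2H^2(\mathbf P,\mathbf Q)$, $\ell=1$, $r(\mathbf R,\mathbf P)=H(\mathbf R,\mathbf P)/H(\mathbf P,\mathbf Q)$ and, for $x,y>0$,

$$K(x,y)=x^2\log(x^2/y^2)-x^2+y^2,\qquad D(x)=x^2,\qquad m(x,y)=\sqrt{xy}.$$

In both frameworks $r(\mathbf R,\mathbf Q)$ is defined likewise, and a direct computation gives

$$K(c,x)+K(c,y)=D(|x-y|)+2K\bigl(c,m(x,y)\bigr).\tag{4.1}$$

The functions of the second framework are limits of those of the first. As $\varepsilon\to0$, locally uniformly in $x,y>0$,

$$\frac{K_{\rm I}(\varepsilon x,\varepsilon y)}{\varepsilon^2}\to K_{\rm II}(x,y),\qquad\frac{D_{\rm I}(\varepsilon x)}{\varepsilon^2}\to D_{\rm II}(x),\qquad\frac{m_{\rm I}(\varepsilon x,\varepsilon y)}\varepsilon\to m_{\rm II}(x,y).\tag{4.2}$$

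### 4.2. The optimal exponents

For $a,b>0$ with $a+b<\ell$, consider the arcs

$$\Gamma_0=\bigl\{\bigl(K(c,\ell-a),K(c,b)\bigr):\ b\le c\le m(\ell-a,b)\bigr\},$$

$$\Gamma_1=\bigl\{\bigl(K(c,a),K(c,\ell-b)\bigr):\ a\le c\le m(\ell-b,a)\bigr\}.$$

Let $U$ and $V$ be their respective endpoints for the largest value of $c$. By (4.1), both lie on the line

$$\alpha+\beta=D(\ell-a-b),\tag{4.3}$$

and all other points of the arcs lie strictly above it. Let $\Gamma(a,b)$ be the union of $\Gamma_0$, the segment $[U,V]$ and $\Gamma_1$. It is a continuous curve that joins the two coordinate axes and avoids the origin. We denote by $\mathcal R(a,b)$ the set of points of $\mathbb R_+^2$ that are dominated, coordinate by coordinate, by a point of $\Gamma(a,b)$.

**Theorem 2.** *In either framework, let $a,b,\alpha,\beta>0$ with $a+b<\ell$.*

*(i) If $(\alpha,\beta)\in\mathcal R(a,b)$, every problem admits a test such that*

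$$\mathbb P_{\mathbf R}[\text{accept }\mathbf Q]\le e^{-N\alpha}\ \text{ if }r(\mathbf R,\mathbf P)\le a,\qquad\mathbb P_{\mathbf R}[\text{accept }\mathbf P]\le e^{-N\beta}\ \text{ if }r(\mathbf R,\mathbf Q)\le b.\tag{4.4}$$

*(ii) Otherwise, there are $\varepsilon>0$ and i.i.d. Bernoulli centres for which, when $n$ is large, no test satisfies (4.4) with exponents $\alpha-\varepsilon$ and $\beta-\varepsilon$. This includes randomized tests.*

By Lemma 1, $\mathbb E_{R_0}[\phi]\,\mathbb E_{R_1}[1/\phi]\ge\rho^2(R_0,R_1)$. Bounds obtained from these two moments by Markov's inequality, like those of [5], therefore never go beyond the line (4.3). The arcs are a strict gain.

For example, take $a=b=1/3$ in Framework II and write $H=H(\mathbf P,\mathbf Q)$. Corollary 2 of [5] allows one error to have any exponent below $(2/9)H^2$ while the other still decays exponentially. Theorem 2 replaces $2/9=0.222\ldots$ by $2K(1/3,2/3)=0.358\ldots$, which is optimal. For general $a=b$ the gain over the line (4.3) is the factor $K(a,\ell-a)/D(\ell-2a)$, which tends to $2$ as $a\to\ell/2$.

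### 4.3. Proof of Theorem 2

*Proof of (i).* By symmetry, it suffices to treat the points of $\Gamma_0$ with $c>b$ and those of $[U,V]$. Fix $c\in(b,m(\ell-a,b)]$.

In Framework I, set

$$e^s=\frac{\tan^2(\omega-a)}{\tan^2c},\qquad e^t=\frac{\tan^2c}{\tan^2b},\qquad\bar c=\sin^2c.$$

The condition on $c$ means exactly that $0<t\le s$. Let $S=\sum Y(X_i)$, with $Y$ given by Theorem 1(i). The arithmetic–geometric mean inequality gives

$$\mathbb E_{\mathbf R}\,e^{-sS}\le\bigl[1-(1-e^{-s})\sin^2(\omega-a)\bigr]^n,\qquad\mathbb E_{\mathbf R}\,e^{tS}\le\bigl[1+(e^t-1)\sin^2b\bigr]^n,$$

for $r(\mathbf R,\mathbf P)\le a$ and for $r(\mathbf R,\mathbf Q)\le b$ respectively.

In Framework II, set $e^s=(1-a)^2/c^2$, $e^t=c^2/b^2$ and $\bar c=c^2$, so that again $0<t\le s$. Let $S=\sum Z_i(X_i)$, with $Z_i$ given by Theorem 1(ii) for $(P_i,Q_i)$. On the same two balls,

$$\mathbb E_{\mathbf R}\,e^{-sS}\le\exp\bigl[-N(1-e^{-s})(1-a)^2\bigr],\qquad\mathbb E_{\mathbf R}\,e^{tS}\le\exp\bigl[N(e^t-1)b^2\bigr].$$

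Given $z\in\mathbb R$, accept $\mathbf Q$ when $S\le N(\bar c-z)$ and $\mathbf P$ otherwise. In both frameworks, Markov's inequality gives (4.4) with

$$\alpha=K(c,\ell-a)+sz,\qquad\beta=K(c,b)-tz.\tag{4.5}$$

The choice $z=0$ covers $\Gamma_0$. For $c=m(\ell-a,b)$ we have $s=t$, and varying $z$ covers the line (4.3). □

The converse uses the usual change of measure.

**Lemma 3.** *Let $W$ and $R$ be nondegenerate Bernoulli distributions and $\alpha>\mathrm{KL}(W\|R)$. If functions $0\le\varphi_n\le1$ satisfy $\mathbb E_{R^{\otimes n}}\varphi_n\le e^{-n\alpha}$ along a sequence of integers, then $\mathbb E_{W^{\otimes n}}\varphi_n\to0$ along that sequence.*

*Proof.* For $\mathrm{KL}(W\|R)<\alpha'<\alpha$,

$$\mathbb E_{W^{\otimes n}}\varphi_n\le W^{\otimes n}\bigl[dW^{\otimes n}/dR^{\otimes n}>e^{n\alpha'}\bigr]+e^{n(\alpha'-\alpha)},$$

and the law of large numbers applies. □

*Proof of (ii).* The half-line from the origin through $(\alpha,\beta)$ meets $\Gamma(a,b)$ at some point $(\alpha',\beta')$. Since $(\alpha,\beta)\notin\mathcal R(a,b)$, we have $\alpha'<\alpha$ and $\beta'<\beta$.

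Consider Framework I. We claim that every point of $\Gamma(a,b)$ has the form $(\mathrm{KL}(W\|R_0),\mathrm{KL}(W\|R_1))$ for Bernoulli distributions with $\theta(P,Q)=\omega$, $\theta(R_0,P)=a$ and $\theta(R_1,Q)=b$. For $0\le d\le\pi/2-\omega$, take

$$P=\mathcal B_{d+\omega},\qquad R_0=\mathcal B_{d+\omega-a},\qquad R_1=\mathcal B_{d+b},\qquad Q=\mathcal B_d.$$

With $d=0$ and $W=\mathcal B_c$ we obtain $\Gamma_0$, and $\Gamma_1$ is obtained symmetrically. With $W=\mathcal B_{m(d+\omega-a,\,d+b)}$ we obtain, by (4.1), a point of the line (4.3) that depends continuously on $d$. It is $U$ for $d=0$. It is $V$ for $d=\pi/2-\omega$, as one sees by exchanging the outcomes $0$ and $1$. So the segment is covered, and the claim holds.

Apply the claim to $(\alpha',\beta')$ and take $0<\varepsilon<\min(\alpha-\alpha',\beta-\beta')$. Suppose that tests with exponents $\alpha-\varepsilon$ and $\beta-\varepsilon$ existed for infinitely many $n$. By Lemma 3, both decisions would have $W^{\otimes n}$-probability tending to zero, which is impossible.

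In Framework II, use i.i.d. centres at a small angle $\omega$, so that $N=4n\sin^2(\omega/2)$. An i.i.d. distribution has radius $a$ when its marginal is at angle

$$a_\omega=2\arcsin\bigl(a\sin(\omega/2)\bigr)\tag{4.6}$$

from that of the centre, and $a_\omega/\omega\to a$ as $\omega\to0$. By (4.2), the curve $\Gamma(a_\omega,b_\omega)$ of Framework I, divided by $4\sin^2(\omega/2)$, converges in Hausdorff distance to the curve $\Gamma(a,b)$ of Framework II. For small $\omega$ it therefore contains a point strictly below $(\alpha,\beta)$ in both coordinates, and the previous argument applies. □

## 5. Unknown radii

### 5.1. What a single test can achieve

A *profile* is a pair $(f_0,f_1)$ of continuous nonincreasing functions from $\mathbb R_+$ to $\mathbb R_+$, both positive at $0$. It is *attainable* in a framework if there is a function $\delta(N)$, tending to $0$ as $N\to\infty$, such that every problem admits a test satisfying, for all $\mathbf R$,

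$$\mathbb P_{\mathbf R}[\text{accept }\mathbf Q]\le e^{-N[f_0(r(\mathbf R,\mathbf P))-\delta(N)]},\qquad\mathbb P_{\mathbf R}[\text{accept }\mathbf P]\le e^{-N[f_1(r(\mathbf R,\mathbf Q))-\delta(N)]}.$$

**Theorem 3.** *In either framework, a profile is attainable if and only if, for all $a,b>0$ with $f_0(a)f_1(b)>0$,*

$$a+b<\ell\qquad\text{and}\qquad\bigl(f_0(a),f_1(b)\bigr)\in\mathcal R(a,b).\tag{5.1}$$

*In that case, every problem admits a test such that, for all $\mathbf R$,*

$$\begin{aligned}\mathbb P_{\mathbf R}[\text{accept }\mathbf Q]&\le e\,\bigl(1\vee Nf_1(0)\bigr)\,e^{-Nf_0(r(\mathbf R,\mathbf P))},\\ \mathbb P_{\mathbf R}[\text{accept }\mathbf P]&\le e\,\bigl(1\vee Nf_0(0)\bigr)\,e^{-Nf_1(r(\mathbf R,\mathbf Q))}.\end{aligned}\tag{5.2}$$

*Proof.* Let the profile be attainable and $f_0(a)f_1(b)>0$. By monotonicity and Theorem 2(ii), $(f_0(a),f_1(b))$ belongs to $\mathcal R(\lambda a,\lambda b)$ whenever $0<\lambda\le1$ and $\lambda(a+b)<\ell$. This region shrinks to the origin as $\lambda\uparrow\ell/(a+b)$. Hence $a+b<\ell$, and $\lambda=1$ gives (5.1).

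Conversely, assume (5.1). Then $f_0$ and $f_1$ vanish on $[\ell,\infty)$. For integers $1\le j<Nf_0(0)$ and $1\le k<Nf_1(0)$, set

$$a_j=\max\{a:Nf_0(a)\ge j\},\qquad b_k=\max\{b:Nf_1(b)\ge k\}.$$

By continuity these numbers are positive, $Nf_0(a_j)=j$ and $Nf_1(b_k)=k$. Theorem 2 provides a test $T_{j,k}$ between the balls of radii $a_j$ and $b_k$, with errors at most $e^{-j}$ and $e^{-k}$.

We combine these tests in the standard way for unions of hypotheses (compare [9]). Accept $\mathbf Q$ if there is a $k$ such that $T_{j,k}$ accepts $\mathbf Q$ for every $j$, and accept $\mathbf P$ otherwise.

Given $\mathbf R$, put $x=Nf_0(r(\mathbf R,\mathbf P))$. If $x\le1$, the first bound in (5.2) is trivial. Otherwise $j=\lceil x\rceil-1$ is one of our indices and $r(\mathbf R,\mathbf P)\le a_j$. When $\mathbf Q$ is accepted, some $T_{j,k}$ with this $j$ accepts it. This has probability at most $Nf_1(0)e^{-j}\le Nf_1(0)e^{1-x}$.

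When $\mathbf P$ is accepted, for every $k$ some $T_{j,k}$ accepts $\mathbf P$. The second bound follows in the same way. □

### 5.2. A test that is optimal at every radius

By (5.1), the radii tolerated around the two centres add up to at most $\ell$. Fix a maximal pair $\sigma,\tau>0$ with $\sigma+\tau=\ell$. One might expect that a gain at one radius must be paid for at another. The next theorem shows that this is not so. Define

$$f_0^*(a)=K(\tau,\ell-a)\ \text{ for }a<\sigma,\qquad f_1^*(b)=K(\sigma,\ell-b)\ \text{ for }b<\tau,$$

and let both functions vanish elsewhere.

**Theorem 4.** *The following holds in either framework.*

*(i) The profile $(f_0^*,f_1^*)$ is attainable, with the bounds (5.2).*

*(ii) Let a test be chosen for every problem. Suppose that, for each $b<\tau$, the probability of accepting $\mathbf P$ tends to $0$ as $N\to\infty$, uniformly over the problems and the $\mathbf R$ with $r(\mathbf R,\mathbf Q)\le b$. Let $0\le a<\sigma$ and $\alpha>f_0^*(a)$. Then there are i.i.d. Bernoulli $\mathbf P,\mathbf Q,\mathbf R$ with $r(\mathbf R,\mathbf P)=a$ such that*

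$$\mathbb P_{\mathbf R}[\text{accept }\mathbf Q]>e^{-N\alpha}\quad\text{for all large }n.$$

*The symmetric statement holds for $f_1^*$.*

The proof rests on the following comparison.

**Lemma 4.** *Let $0<x<\sigma$ and $0<y<\tau$. Then*

$$K(\sigma,\sigma+y)\le K(\tau,\tau-y),\qquad K(\tau,\tau+x)\le K(\sigma,\sigma-x).\tag{5.3}$$

*If moreover $m(\tau+x,\tau-y)<\tau$ and $m(\sigma+y,\sigma-x)<\sigma$, then*

$$K(\tau,\tau+x)+K(\sigma,\sigma+y)\le D(x+y).\tag{5.4}$$

*Proof.* Consider Framework I. For $0<c<\pi/2-x$ and $w=\tan(c+x)/\tan c>1$,

$$\frac d{dc}K(c,c+x)=\sin(2c)\Bigl(w-\frac1w-2\log w\Bigr)\ge0.$$

Replacing both arguments by their complements to $\pi/2$ leaves $K$ unchanged and turns $m$ into $\pi/2-m$. It follows that $c\mapsto K(c,c-y)$ is nonincreasing on $(y,\pi/2)$. With $\tau'=\pi/2-\sigma>\tau$, we get

$$K(\sigma,\sigma+y)=K(\tau',\tau'-y)\le K(\tau,\tau-y).$$

The other inequality in (5.3) is symmetric.

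The hypotheses of (5.4) say that $m(c+x,c-y)-c$ is negative at $c=\tau$ and positive at $c=\tau'$. It therefore vanishes at some $c\in(\tau,\tau')$. For this $c$, the two monotonicity properties and (4.1) give

$$K(\tau,\tau+x)+K(\tau',\tau'-y)\le K(c,c+x)+K(c,c-y)=D(x+y).$$

For Framework II, apply these results to $\varepsilon\sigma,\varepsilon\tau,\varepsilon x,\varepsilon y$ and let $\varepsilon\to0$, using (4.2). The hypotheses of (5.4) are strict inequalities, so they hold for small $\varepsilon$. □

*Proof of Theorem 4.* (i) We check (5.1). Let $a=\sigma-x$ and $b=\tau-y$, with $x$ and $y$ as in Lemma 4. Then $a+b<\ell$, and we must show that

$$(\alpha,\beta)=\bigl(K(\tau,\tau+x),K(\sigma,\sigma+y)\bigr)\in\mathcal R(a,b).$$

If $\tau\le m(\tau+x,\tau-y)$, the point of $\Gamma_0$ with $c=\tau$ dominates $(\alpha,\beta)$, by (5.3). If $\sigma\le m(\sigma+y,\sigma-x)$, so does the point of $\Gamma_1$ with $c=\sigma$.

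In the remaining case, (5.4) gives $\alpha+\beta\le D(\ell-a-b)$. Since $K(\cdot,w)$ decreases on $(0,w]$, the first coordinate of $U$ is at least $\alpha$ and the second coordinate of $V$ is at least $\beta$. If the second coordinate of $U$ is also at least $\beta$, then $U$ dominates $(\alpha,\beta)$. Otherwise $[U,V]$ contains a point with second coordinate $\beta$, and its first coordinate is $D(\ell-a-b)-\beta\ge\alpha$.

(ii) Choose $b\in(0,\tau)$ with $K(b,\ell-a)<\alpha$. In Framework I, take $P=\mathcal B_\omega$, $Q=\mathcal B_0$, $R=\mathcal B_{\omega-a}$ and $W=\mathcal B_b$. By assumption, the $W^{\otimes n}$-probability of accepting $\mathbf Q$ tends to $1$. By Lemma 3, its $R^{\otimes n}$-probability is at most $e^{-n\alpha}$ for only finitely many $n$.

In Framework II, use the same example with $a_\omega$ and $b_\omega$ from (4.6) in place of $a$ and $b$. By (4.2), $\mathrm{KL}(W\|R)<4\alpha\sin^2(\omega/2)$ for small $\omega$, and we conclude in the same way. □

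The symmetric case gives the exact price of ignoring the radius.

**Corollary 3.** *Let $\mathbf P\ne\mathbf Q$ be product probabilities, $H=H(\mathbf P,\mathbf Q)$ and $c_*=3/2-\log2=0.8068\ldots$ There is a test, depending only on $\mathbf P$ and $\mathbf Q$, such that for every $\mathbf R$ with $\eta=1-2H(\mathbf R,\mathbf P)/H>0$,*

$$\begin{aligned}\mathbb P_{\mathbf R}[\text{accept }\mathbf Q]&\le e\,(1\vee H^2)\exp\Bigl[-H^2\Bigl(\frac{\eta^2}2+\eta-\log(1+\eta)\Bigr)\Bigr]\\&\le e\,(1\vee H^2)\exp\Bigl[-c_*\bigl(H-2H(\mathbf R,\mathbf P)\bigr)^2\Bigr],\end{aligned}$$

*and likewise with $\mathbf P$ and $\mathbf Q$ exchanged. The constant $c_*$ cannot be increased, even for i.i.d. Bernoulli variables and with any prefactor $\exp[o(H^2)]$.*

*Proof.* Take $\sigma=\tau=1/2$ in Framework II. With $\eta=1-2a$,

$$2f_0^*(a)=\frac{\eta^2}2+\eta-\log(1+\eta)=\eta^2\Bigl(\frac12+\int_0^1\frac{x\,dx}{1+\eta x}\Bigr).$$

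The last factor decreases from $1$ to $c_*$ as $\eta$ goes from $0$ to $1$, so the bounds follow from (5.2). A larger constant would make the errors tend to zero for every radius below $1/2$, with an exponent above $Nf_0^*(0)=c_*H^2$ at $\mathbf R=\mathbf P$. The Bernoulli example in the proof of Theorem 4(ii), with $a=0$, rules this out. □

In particular, no single test meets Birgé's bounds (1.1), with $z=0$, for all $\xi$ and all centres. Corollary 3 covers every relative radius below $1/2$ for general centres, whereas the bounds of Corollary 2 of [5] give no exponential decay beyond $1/\sqrt6$.

### 5.3. Comparison with a simpler test

Let $\psi_i=(\sqrt{q_i}-\sqrt{p_i})/(\sqrt{q_i}+\sqrt{p_i})$, where $p_i$ and $q_i$ are densities of $P_i$ and $Q_i$, and $0/0=0$. The test of [13], based on the statistic of [2], decides according to the sign of $\sum\psi_i(X_i)$. It needs no prefactor and comes close to $c_*$, but does not reach it.

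**Proposition 1.** *Let $c_0=0.7968\ldots$ be the positive solution of $c=1-e^{-2c}$. If $H(\mathbf R,\mathbf P)<H(\mathbf P,\mathbf Q)/2$, then*

$$\mathbb P_{\mathbf R}\Bigl[\sum_{i=1}^n\psi_i(X_i)\ge0\Bigr]\le\exp\Bigl[-c_0\bigl(H(\mathbf P,\mathbf Q)-2H(\mathbf R,\mathbf P)\bigr)^2\Bigr].$$

*The symmetric bound holds near $\mathbf Q$. For this test the constant $c_0$ cannot be increased, even at $\mathbf R=\mathbf P$ and with a subexponential prefactor.*

*Proof.* The function $g(y)=1+(2c_0-1)y-(1-y)e^{2c_0y}$ satisfies $g(-1)=g(0)=g'(0)=0$. It is concave to the left of $1-1/c_0\in(-1,0)$ and convex to the right. Hence $g\ge0$ on $[-1,1]$, that is,

$$e^{2c_0y}\le1+\frac{2c_0y}{1-y}\qquad\text{for }-1\le y<1.\tag{5.5}$$

We drop the index $i$ for a moment. Let $0<\xi<1/2$, $\eta=1-2\xi$ and $F=\sqrt p/((1-\xi)\sqrt p+\xi\sqrt q)$, with $F=1$ where $p=q=0$. Then

$$\mathbb E_P[1/F]=1-\xi h^2(P,Q),\qquad\frac{2\eta\psi}{1-\eta\psi}=\frac\eta\xi(1-F).$$

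By (5.5) and Lemma 1,

$$\mathbb E_R\bigl[e^{2c_0\eta\psi}\bigr]\le1-c_0\eta\bigl[h^2(P,Q)-2\xi^{-1}h^2(R,P)\bigr].$$

Multiply over $i$, use $1+x\le e^x$ and apply Markov's inequality. The bound follows with $\xi=H(\mathbf R,\mathbf P)/H(\mathbf P,\mathbf Q)$, or with $\xi\downarrow0$ if $\mathbf R=\mathbf P$.

For the last assertion, let $\gamma=1/(4c_0-2)\in(1/2,1)$ and consider on $\{0,1,2\}$

$$P=(1-\gamma\delta,\ \gamma\delta,\ 0),\qquad Q=\bigl(1-(1-\gamma)\delta,\ 0,\ (1-\gamma)\delta\bigr).$$

Then $\psi(1)=-1$. As $\delta\to0$, we have $h^2(P,Q)\sim\delta/2$ and $\psi(0)\sim(2\gamma-1)\delta/4=(1-c_0)\gamma\delta$. Under $P^{\otimes n}$, the statistic is positive exactly when the frequency of the outcome $1$ is below $\psi(0)/(1+\psi(0))$. By Cramér's theorem this has probability $\exp[-nJ_\delta+o(n)]$, where, as $\delta\to0$,

$$J_\delta\sim\gamma\delta\bigl[(1-c_0)\log(1-c_0)+c_0\bigr]=\gamma\delta\,c_0(2c_0-1)=c_0\delta/2.$$

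Thus $J_\delta/h^2(P,Q)\to c_0$. □

## 6. Conditional densities and Markov chains

The additive form of Theorem 1(ii) makes independence unnecessary. Let $(X_i)$ be adapted to a filtration $(\mathcal F_i)$, and let $R_i$ be the conditional distribution of $X_i$ given $\mathcal F_{i-1}$. Let $P_i$ and $Q_i$ be two candidates for $R_i$, computed from the observed past, which may include a covariate for $X_i$. We assume that all these kernels have jointly measurable densities with respect to a $\sigma$-finite measure.

We define $H$ by the same sums as before. It is now random, like the empirical Hellinger loss used by Sart [14] for Markov chains, and $N=2H^2(\mathbf P,\mathbf Q)$ is observable.

**Proposition 2.** *Let $\alpha,\beta>0$ with $(\alpha,\beta)$ in the region $\mathcal R(a,b)$ of Framework II. There is a test such that, for all $v>0$,*

$$\mathbb P\bigl[\text{accept }\mathbf Q,\ H(\mathbf R,\mathbf P)\le aH(\mathbf P,\mathbf Q),\ N\ge v\bigr]\le e^{-v\alpha},$$

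$$\mathbb P\bigl[\text{accept }\mathbf P,\ H(\mathbf R,\mathbf Q)\le bH(\mathbf P,\mathbf Q),\ N\ge v\bigr]\le e^{-v\beta}.$$

*Proof.* By symmetry and monotonicity, we may assume that $(\alpha,\beta)$ is given by (4.5). Use the test of Section 4.3 with the observed value of $N$. The explicit construction of $Z_i$ shows that it is jointly measurable. By (3.3), (3.4) and successive conditioning, as in the usual exponential supermartingale argument [8], the variables

$$\exp\Bigl[-sS+2(1-e^{-s})(1-a)\bigl(H^2(\mathbf P,\mathbf Q)-a^{-1}H^2(\mathbf R,\mathbf P)\bigr)\Bigr]$$

and

$$\exp\bigl[tS-2(e^t-1)H^2(\mathbf R,\mathbf Q)\bigr]$$

have expectation at most $1$. On the two events of the statement they are at least $e^{N\alpha}\ge e^{v\alpha}$ and $e^{N\beta}\ge e^{v\beta}$ respectively. Markov's inequality concludes. □

## 7. Conclusion

Allowing two different orders in Birgé's inequalities is enough to determine all the error exponents that can be guaranteed on Hellinger balls, whether their radii are known or not. The extremal problems are binary, and the tests attaining the exponents exist on any space and for any sample size.

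Two limitations should be kept in mind. A particular pair of centres may allow larger exponents than the worst pair at the same distance. Also, the bounds (5.2) carry a factor of order $N$, which Theorem 2 and Proposition 1 do not. We do not know whether it can be replaced by a constant.

## References

[1] Baraud, Y. (2011). Estimator selection with respect to Hellinger-type risks. *Probab. Theory Relat. Fields* **151** 353–401.

[2] Baraud, Y. and Birgé, L. (2018). Rho-estimators revisited: general theory and applications. *Ann. Statist.* **46** 3767–3804.

[3] Birgé, L. (1981). Vitesses maximales de décroissance des erreurs et tests optimaux associés. *Z. Wahrsch. Verw. Gebiete* **55** 261–273.

[4] Birgé, L. (1984). Sur un théorème de minimax et son application aux tests. *Probab. Math. Statist.* **3** 259–282.

[5] Birgé, L. (2013). Robust tests for model selection. In *From Probability to Statistics and Back: High-Dimensional Models and Processes*. IMS Collections **9** 47–64.

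[6] Birgé, L., Magalhães, N. and Massart, P. (2015). A new V-fold type procedure based on robust tests. arXiv:1506.04692.

[7] Blahut, R. E. (1974). Hypothesis testing and information theory. *IEEE Trans. Inform. Theory* **20** 405–417.

[8] Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3** 100–118.

[9] Goldenshluger, A., Juditsky, A. and Nemirovski, A. (2015). Hypothesis testing by convex optimization. *Electron. J. Statist.* **9** 1645–1712.

[10] Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.* **36** 369–401.

[11] Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1** 38–53.

[12] Levitan, E. and Merhav, N. (2002). A competitive Neyman–Pearson approach to universal hypothesis testing with applications. *IEEE Trans. Inform. Theory* **48** 2215–2229.

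[13] Modak, E., Balakrishnan, S. and Suresh, A. T. (2025). On robust hypothesis testing with respect to the Hellinger distance. arXiv:2510.16750.

[14] Sart, M. (2014). Estimation of the transition density of a Markov chain. *Ann. Inst. Henri Poincaré Probab. Stat.* **50** 1028–1068.

[15] Sason, I. (2016). On the Rényi divergence, joint range of relative entropies, and a channel coding theorem. *IEEE Trans. Inform. Theory* **62** 23–34.

[16] Suresh, A. T. (2021). Robust hypothesis testing and distribution estimation in Hellinger distance. In *Proc. AISTATS* 2962–2970.

[17] Vera-Sigüenza, E. and Esposito, A. R. (2026). Finite sample bounds for composite hypothesis testing. arXiv:2608.28068.
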